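\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Server Free Emulation of Dithered Federated Learning over Unreliable Downlinks: Exactness, Overhead, and Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Server free federated learning keeps a replica of the model at each of $N$ devices and relies on an error-free broadcast to keep the replicas equal. We remove this assumption for downlinks with independent bit errors or packet losses of known rate. We treat all \emph{dithered} protocols. Any finite-precision protocol becomes one if each device randomizes its signal (for bit errors) or stays silent (for losses) with a small fixed probability.
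First, if the access point can encode, all uplink signals and feedback messages can be given \emph{exactly} the joint law that they have under a perfect downlink, at a cost per round independent of $N$ and of the horizon.
Second, the devices can do the encoding themselves by voting over the air, under independent unit-mean fading of finite variance and $\alpha$-stable interference. For large $N$ and protocols of polynomial size, a memoryless access point then replaces any server behind the same quantizer, up to a polynomially small error in total variation. The cost per round is again independent of $N$, and $O(\log N)$ rounds are added at the end. For packet losses, the dither amounts to an arbitrarily small amount of extra fading.
Third, without dither and fading, some scalar protocols with one-bit feedback need an overhead of order $\log N/\log\log N$ even with a server, and this order is attainable.
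\end{abstract}

\section{Introduction}
\subsection{Motivation}
Yang, Chen, and Quek \cite{YCQ} asked whether wireless federated learning (FL) can dispense with the edge server and remain scalable. In their architecture, the user equipments (UEs) transmit gradients simultaneously, the access point (AP) rebroadcasts the superposition, and every UE applies it to its own replica of the model. Their analysis covers two gradient methods and assumes that every UE receives every broadcast without error.

That assumption does much of the work of a server. A UE that misses one increment keeps a wrong model forever, because all later increments are common. An AP without a computing unit has no master copy with which to repair it. Even an AP that can retransmit needs order $\log N$ repetitions before all $N$ UEs have a message, so the cost of a round grows with the network. This raises a first question.

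\smallskip\noindent\textbf{Question-1:} \textit{Can UEs that hear different corrupted broadcasts act as if they all heard the same correct one, at a cost that does not grow with $N$?}\smallskip

There is reason to expect a negative answer. At constant cost, a constant fraction of the UEs is mistaken in every round, and under bit errors they do not know it. Their signals can shift the aggregate by order $N$, whereas fading perturbs it only by order $\sqrt N$. Their mistakes also persist over time and influence later broadcasts. Moreover, a remedy based on coding seems to require an encoder that remembers the run, which brings the server back.

\smallskip\noindent\textbf{Question-2:} \textit{Can this be done for general training algorithms by an AP that remembers nothing?}

\subsection{Main Contributions}
We answer both questions positively for independent bit errors or packet losses of known rate, provided that the UEs' signals contain a little randomness. We call such protocols dithered (Definition~\ref{def:dither}). Nothing is assumed about the losses being minimized, the data, or the optimizer.
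\begin{itemize}
\item With an encoder at the AP, every dithered protocol can be emulated with \emph{no error in distribution}, for every $N$ and every horizon. The cost per round depends on neither (Theorem~\ref{thm:exact}). Each UE inverts the confusion matrix of a tree decoder, conditioned on everything that it has transmitted. The key fact is that this matrix stays close to the identity forever.
\item The population of UEs can serve as the encoder. For large $N$ and protocols of polynomial size, a fixed quantizer and some comparators emulate any dithered protocol that a server behind that quantizer could run with a perfect downlink (Theorem~\ref{thm:free}). The error is polynomially small, the cost per round is independent of $N$, and $O(\log N)$ closing rounds are needed. Under packet losses this covers every finite-precision algorithm, with slightly more fading (Corollary~\ref{cor:fading}).
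\item The dither cannot be dropped. Without it and without fading, a scalar protocol with one-bit feedback can require overhead $\Omega(\log N/\log\log N)$, even with a server. The server free network attains this order (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Outline}
Section~II reviews earlier work and Section~III sets up the model. Sections~IV and~V give the exact and the server free emulation. Section~VI contains the converse, and Section~VII concludes. The longer proofs are in the Appendix.

We write $a_{1:t}=(a_1,\dots,a_t)$ and $\delta_x$ for the point mass at $x$. The norm $\|\cdot\|_\infty$ of a matrix is its largest absolute row sum. Bits are identified with signs when transmitted. Table~\ref{tab} lists the main symbols.

\section{Related Works}
\subsubsection{Learning over imperfect downlinks}
Analyses of over-the-air learning commonly take the downlink to be perfect \cite{YCQ,SC,OBDA,JMT}. Works that relax this keep a server and bound the damage to a particular algorithm. Amiri \emph{et al.} \cite{Amiri} study analog and digital broadcasts of the model. Qin \emph{et al.} \cite{Qin} use rateless codes and obtain a bound with a distortion term. Hu, Chen, and Larsson \cite{Hu} handle missed differential updates with full-model broadcasts, which their analysis assumes to reach every device. Our results are reductions: they preserve the law of the whole run, for all dithered algorithms at once.

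\subsubsection{Interactive coding and noisy feedback}
Tree codes are due to Schulman \cite{Schulman}. Their use for tracking a stream is developed in \cite{SM}, and Lemma~\ref{lem:code} uses the random Toeplitz construction found in \cite{SH}. The general network simulation of Rajagopalan and Schulman \cite{RS} has overhead logarithmic in the degree. Braverman \emph{et al.} \cite{BEGH} proved that a star of noisy links needs overhead $\Omega(\log N/\log\log N)$. Theorem~\ref{thm:lower} adapts their idea of pointer chasing with erased parties to a summing uplink, using round elimination \cite{MNSW}. Constant overhead is known for broadcast protocols with one speaker at a time \cite{EKS}. Here all $N$ parties speak in every round.

Closest in spirit is the work of Ben-Yishai and Shayevitz \cite{BS}. For the two-terminal Schalkwijk--Kailath scheme, they turn feedback noise into forward noise, up to aliasing errors. We also borrow three older ideas: unbiased correction by an inverse confusion matrix \cite{NDRT}, comparison of dependent failures with independent ones \cite{LSS}, and restoration of a signal by majority \cite{vN,Gallager}. What is new, to our knowledge, is that the correction can be made exact for the joint law of an unbounded interactive process at constant rate, and that this makes the server unnecessary.

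\begin{table}
\caption{Notation Summary}\label{tab}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c p{5.6cm}}
\hline
{\bf Notation} & {\bf Definition}\\ \hline
$N$; $T$ & Number of UEs; number of rounds\\
$x_{n,t}$; $a_t$ & Signal of UE $n$; $b$-bit feedback message\\
$\sigma^2$; $\alpha$ & Fading variance; tail index\\
$p$; $\Lambda$ & Downlink error or loss rate; dither parameter\\
$P_{n,t}$; $Q_{n,t}$ & Ideal and corrected transmission rules\\
$\hat a_t$; $K$ & Estimate of $a_{1:t}$; its confusion matrix\\
$m$ & Uplink waveforms per voted bit\\ \hline
\end{tabular}
\end{table}

\section{System Model}
\subsubsection{The ideal network}
In round $t$, UE $n$ sends a vector $x_{n,t}$ from a finite set $\mathcal X\subset\mathbb R^d$ that contains $0$. The set may be arbitrarily large. The AP's matched filters and a fixed quantizer $q:\mathbb R^d\to\{0,1\}^b$ produce
\begin{equation}\label{eq:uplink}
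a_t=q\Big(\sum_{n=1}^N h_{n,t}\,x_{n,t}+\xi_t\Big).
\end{equation}
As in \cite{YCQ}, the gains $h_{n,t}$ are unknown and i.i.d., with mean one and variance $\sigma^2<\infty$. The entries of $\xi_t$ are i.i.d.\ symmetric $\alpha$-stable variables. We take their scale to be one and allow any $\alpha\in(0,2]$. In the \emph{ideal network}, every UE then learns $a_t$.

A \emph{protocol} is a family of rules
\[
P_{n,t}(x\mid a_{1:t-1},x_{n,1:t-1})
\]
for drawing $x_{n,t}$. The rules of a UE depend arbitrarily on its data and need not be known to anyone else. The \emph{transcript} consists of $a_{1:T}$ and all $x_{n,1:T}$.

This covers any server that processes $a_{1:t}$ and broadcasts the result, since the UEs can repeat its computation. The server's coins, if any, become a shared seed. Examples are one-bit aggregation \cite{OBDA} and finite-precision versions of both algorithms of \cite{YCQ}.

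\subsubsection{The real downlink}
We consider two downlinks. In both, the noise is independent across UEs and symbols, it is independent of the uplink, and $p$ is known.
\begin{itemize}
\item[(E)] \emph{Bit errors.} A symbol is a bit. Each UE receives it flipped with probability $p\in(0,1/2)$.
\item[(O)] \emph{Outages.} A symbol is a packet of $b$ bits. Each UE loses it with probability $p\in(0,1)$ and notices the loss.
\end{itemize}
A UE with a better link of known quality can add noise to reach the rate $p$.

\begin{definition}\label{def:dither}
\textit{Let $\Lambda\ge1$. A protocol is $\Lambda$-dithered if the following holds for all $n$, $t$, $x$, all own pasts $x_{1:t-1}$, and all feedback histories $a,a'$. In case (E),
\[
P_{n,t}(x\mid a,x_{1:t-1})\le\Lambda\,P_{n,t}(x\mid a',x_{1:t-1}).
\]
In case (O), $P_{n,t}(0\mid a,x_{1:t-1})\ge1/\Lambda$.}
\end{definition}

Any protocol can be dithered. In case (O), each UE stays silent with probability $\gamma$, which gives $\Lambda=1/\gamma$. In case (E), it sends a uniform element of $\mathcal X$ with probability $\gamma$, which gives $\Lambda=|\mathcal X|/\gamma$.

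\subsubsection{The server free network}
Here the AP keeps nothing from one slot to the next. Slots follow a fixed periodic frame and are of two kinds. In a \emph{data slot}, the AP broadcasts \eqref{eq:uplink} uncoded. In a \emph{vote slot}, it broadcasts one downlink symbol. For each bit of that symbol, UE $n$ sends an amplitude $v_n\in\{-1,0,1\}$ on an odd number $m$ of waveforms, and the bit is
\begin{equation}\label{eq:vote}
\sgn\sum_{i=1}^m\sgn\Big(\sum_{n=1}^N h_n^{(i)}v_n+\xi^{(i)}\Big),
\end{equation}
with $\sgn0=1$. Fading and interference have the laws above and are drawn afresh on each of these waveforms. The AP thus consists of filters, a quantizer, and comparators.

\section{Emulating the Ideal Network: Exact Version}
In this section the AP is allowed to store and encode $a_{1:t}$. We consider one UE and omit its index.

\subsection{Design}
\subsubsection{Downlink Code}
After round $t$, the AP broadcasts the block
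\begin{equation}\label{eq:code}
c_t(a_{1:t})=\sum_{s=1}^tG_{t-s}\,a_s \pmod 2,
\end{equation}
where $G_0,G_1,\dots$ are fixed binary $L\times b$ matrices. In case (O), the block is cut into packets and each packet is sent $r$ times. A \emph{best path} at time $t$ is a history of length $t$ whose encoding disagrees with the fewest received bits.

\begin{lemma}\label{lem:code}
\textit{Let $\theta=1/(16\Lambda)$. There is a code whose blocks take $O(b+\ln\Lambda)$ bits in case (E) and $O(1+\ln\Lambda)$ packets in case (O), with constants depending only on $p$, and there are events $B_{t,j}$, $1\le j\le t$, such that:
\begin{enumerate}
\item $B_{t,j}$ is determined by the UE's pattern of flips or losses in blocks $t-j+1,\dots,t$ alone;
\item $\PP(B_{t,j})\le\theta^j$;
\item if a best path at time $t$ first differs from $a_{1:t}$ in position $t-j+1$, then $B_{t,j}$ occurs.
\end{enumerate}}
\end{lemma}
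\begin{IEEEproof}
See Appendix~\ref{app:code}.
\end{IEEEproof}

In case (E), let $\hat a_t$ be the lexicographically first best path. In case (O), the UE can see whether any $B_{t,j}$ has occurred. If so, it sets $\hat a_t=\perp$. Otherwise $\hat a_t$ is the unique best path, which equals $a_{1:t}$. In both cases,
\begin{equation}\label{eq:cover}
\{\hat a_t\ne a_{1:t}\}\subseteq\textstyle\bigcup_{j\le t}B_{t,j}.
\end{equation}
The estimate $\hat a_0$ is the empty history.

\subsubsection{Local Correction}
The UE draws $x_{t+1}$ from a rule $Q_{t+1}(\cdot\mid\hat a_t,x_{1:t})$. We define these rules recursively, starting from $Q_1=P_1$.

For a deterministic sequence $a$, let $\PP_a$ describe the experiment in which the UE is fed the noisy encoding of $a$, regardless of what it sends. Once $Q_1,\dots,Q_t$ are defined, so is the matrix
\begin{equation}\label{eq:K}
K(a,\hat a)=\PP_a(\hat a_t=\hat a\mid x_{1:t}).
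\end{equation}
Its rows are indexed by histories of length $t$. If $\PP_a(x_{1:t})=0$, we set $K(a,\cdot)=\delta_a$. The UE can compute $K$ from its own rules and past signals.

Suppressing $x_{1:t}$, we want
\begin{equation}\label{eq:match}
\sum_{\hat a}K(a,\hat a)\,Q_{t+1}(\cdot\mid\hat a)=P_{t+1}(\cdot\mid a)\quad\text{for all }a.
\end{equation}
In case (E), we take
\begin{equation}\label{eq:QE}
Q_{t+1}(\cdot\mid\hat a)=\sum_aK^{-1}(\hat a,a)\,P_{t+1}(\cdot\mid a).
\end{equation}
In case (O), we take $Q_{t+1}(\cdot\mid\perp)=\delta_0$ and
\begin{equation}\label{eq:QO}
Q_{t+1}(\cdot\mid a)=\frac{P_{t+1}(\cdot\mid a)-K(a,\perp)\,\delta_0}{1-K(a,\perp)}.
\end{equation}
It remains to prove that these formulas always define probability distributions. The difficulty is that \eqref{eq:K} conditions on an arbitrarily long and possibly very unlikely past.

\begin{algorithm}[t]
\caption{Exact Emulation}\label{alg:exact}
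\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Each UE sends $x_t\sim Q_t(\cdot\mid\hat a_{t-1},x_{1:t-1})$.
\STATE The AP obtains $a_t$ and broadcasts $c_t(a_{1:t})$.
\STATE Each UE forms $\hat a_t$ and computes $Q_{t+1}$ from \eqref{eq:K} and either \eqref{eq:QE} or \eqref{eq:QO}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
\begin{theorem}\label{thm:exact}
\textit{For every $\Lambda$-dithered protocol, Algorithm~\ref{alg:exact} is well defined. For all $N$ and $T$, its transcript has exactly the same law as in the ideal network. Each round uses $O(b+\ln\Lambda)$ downlink bits in case (E) and $O(1+\ln\Lambda)$ packets in case (O), with constants depending only on $p$. The same holds if \eqref{eq:uplink} is replaced by any causal mechanism that produces $a_t$ from the UEs' signals and independent randomness.}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:exact}.
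\end{IEEEproof}

\begin{remark}
\textit{In a large network, a constant fraction of the UEs has a wrong or missing history in a typical round. Yet no test on the transcript can detect this, even if it sees each UE's signals separately. In particular, the probabilities of rare events are preserved.}
\end{remark}

\begin{remark}
\textit{Exactness requires the term $\ln\Lambda$. Let $a_1$ be a fair sign, and suppose that $R$ downlink symbols precede $x_2$. In case (E), let $x_2=a_1$ with probability $\Lambda/(1+\Lambda)$ and $x_2=-a_1$ otherwise. The downlink limits the likelihood ratio of $x_2$, so $\Lambda\le((1-p)/p)^R$. In case (O), let $x_2=0$ with probability $1/\Lambda$ and $x_2=a_1$ otherwise. A UE that loses all $R$ packets must send $0$, so $p^R\le1/\Lambda$.}
\end{remark}

\section{Emulating the Ideal Network: Server Free Version}
\subsection{Design}
The AP of Algorithm~\ref{alg:exact} must know $a_{1:t}$. In the server free network no single node knows it reliably, but most UEs know most of it. They can therefore dictate the next block to the AP in two stages.

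\subsubsection{Echo}
After the data slot, each UE has one noisy copy of $a_t$. It votes for this copy $r_0$ times, or stays silent if the copy was lost. When the votes succeed, the AP broadcasts $r_0$ correct copies. From these, each UE forms an estimate $\tilde a_t$ by bitwise majority in case (E), or by taking any received copy in case (O).

Put $\beta=2\sqrt{p(1-p)}$. Given correct broadcasts, the estimate fails with probability at most $b\beta^{r_0}$ in case (E) and $p^{r_0}$ in case (O). We choose the least odd $r_0$ that makes this at most $1/20$.

\subsubsection{Collective Encoding}
Each UE votes for the bits of $c_t(\hat a_{t-1},\tilde a_t)$, with the packet repetitions of Section~IV in case (O). It stays silent if either argument is missing. Only the symbols received in this stage are used to form $\hat a_t$.

All UEs follow the same procedure. It needs no leader and no identifiers.

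\begin{algorithm}[t]
\caption{Server Free Emulation}\label{alg:free}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE \textit{Data:} each UE sends $x_t\sim Q_t(\cdot\mid\hat a_{t-1},x_{1:t-1})$ and receives a noisy copy of $a_t$.
\STATE \textit{Echo:} it votes for its copy $r_0$ times and forms $\tilde a_t$.
\STATE \textit{Encoding:} it votes for $c_t(\hat a_{t-1},\tilde a_t)$, then computes $\hat a_t$ and $Q_{t+1}$ as in Algorithm~\ref{alg:exact}.
\ENDFOR
\STATE Run $J$ more frames with $a_t=\tilde a_t=0$, ignoring their data and echo slots.
\STATE \textbf{Output:} each UE returns the first $T$ symbols of a best path at time $T+J$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
\begin{theorem}\label{thm:free}
\textit{Fix $p,\sigma,\alpha$ and $k\ge1$. Let $m$ be the least odd integer that is at least $36k/\alpha$, and let $J=\lceil(k+1)\ln N\rceil$. There is $N_0=N_0(p,\sigma,\alpha,k)$ such that the following holds for all $N\ge N_0$ and every $\Lambda$-dithered protocol with $T,b,\ln\Lambda\le N^k$.}

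\textit{Algorithm~\ref{alg:free} can be coupled with the ideal network so that, with probability at least $1-N^{-k}$, the two transcripts coincide and every UE outputs $a_{1:T}$. It runs for $T+J$ frames. Each frame takes three round trips and contains one data slot. The number of vote slots per frame is
\[
\begin{cases}
O\big(b\ln(b+1)+\ln\Lambda\big)&\text{in case (E)},\\
O(1+\ln\Lambda)&\text{in case (O)},
\end{cases}
\]
with constants depending only on $p$.}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:free}.
\end{IEEEproof}

\begin{remark}
\textit{The tail index affects the emulation only through $m$ and $N_0$. The interference need not have a finite mean.}
\end{remark}

\begin{remark}
\textit{Consider case (O) with $b=O(d)$ and fixed $\Lambda$. A frame uses $O(d)$ uplink waveforms and $O(d)$ downlink bits, the same order as an ideal round. Waiting until every UE has received $a_t$ would take order $\log N$ packets, however large $d$ is.}
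\end{remark}

\subsection{Special Case}
The dither can often be absorbed into the channel, which leaves the training algorithm unchanged. Fix $\gamma\in(0,1/4]$ and define a random gain $s$ as follows. In case (O), $s=0$ with probability $\gamma$ and $s=1/(1-\gamma)$ otherwise. In case (E), $s=-1/(1-2\gamma)$ with probability $\gamma$ and $s=1/(1-2\gamma)$ otherwise. A \emph{final model} is any function of a UE's data, its coins, and $a_{1:T}$.

\begin{corollary}\label{cor:fading}
\textit{Take any protocol in case (O), or any protocol with $d=1$ and signals $\pm1$ in case (E). It need not be dithered. Assume the size conditions of Theorem~\ref{thm:free} with $\Lambda=1/\gamma$. At the cost stated there, the server free network produces final models whose joint law is within $N^{-k}$, in total variation, of their law in the ideal network with fading $hs$. Here $s$ is independent of $h$, and
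\[
\E[hs]=1,\qquad \mathrm{Var}(hs)\le\sigma^2+12\gamma(1+\sigma^2).
\]}
\end{corollary}
\begin{IEEEproof}
Fix the protocol's coins, so that each intended signal is a function of the feedback history. Multiply each signal by a fresh copy of $s$. The result is a $(1/\gamma)$-dithered protocol on a finite alphabet. By \eqref{eq:uplink}, its feedback is that of the original protocol under fading $hs$. Apply Theorem~\ref{thm:free}, let each UE compute its model from $a_{1:T}$, and average over the coins. Finally, $\E s=1$ and $\E s^2\le(1-2\gamma)^{-2}\le1+12\gamma$.
\end{IEEEproof}

Suppose, then, that such an algorithm has a high-probability guarantee for a perfect downlink and all unit-mean fading laws of bounded variance. The guarantee carries over to the server free network. The variance bound grows by $O(\gamma(1+\sigma^2))$ and the failure probability by $N^{-k}$.

\section{Converse Results}
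\subsection{Protocols Without Dither}
Let $d=b=1$, so that each slot carries one downlink bit. For fixed $\Lambda$, Theorem~\ref{thm:free} uses $O(T+\log N)$ slots. We now show that this is impossible for general protocols.

\begin{theorem}\label{thm:lower}
\textit{Fix $p$, $\alpha$, and either downlink. Let $d=b=1$ and let $N$ be sufficiently large.}

\textit{(a) Let $\sigma=0$ and $T=\lceil\ln^2N\rceil$. There are a quantizer and a deterministic protocol with signals $\pm1$ such that the following holds. Any scheme in which, for all data, the output of UE~1 is within $1/3$ of the ideal $a_{1:T}$ in total variation needs
\[
\Omega\big(T\ln N/\ln\ln N\big)
\]
slots. This holds even if the AP has a server that sees the unquantized signals, and each slot has up to $\ln N$ uplink waveforms with amplitudes in $[-N,N]$ before its downlink bit.}

\textit{(b) Fix $\sigma$ and $k\ge1$. For every protocol with $T\le N^k$, the server free network can deliver to all UEs a sample of the ideal $a_{1:T}$, with failure probability at most $N^{-k}$, in $O(T\ln N/\ln\ln N+\ln N)$ slots.}
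\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\subsection{Discussions}
\subsubsection{Agreement is needed only at the end}
Bringing all UEs into agreement costs order $\log N$ symbols. A dithered protocol pays this once. By Theorem~\ref{thm:lower}, a protocol that uses the full precision of an unfaded uplink may have to pay it every $O(\log\log N)$ rounds.

\subsubsection{Local computation}
In case (O), the emulation takes polynomial time, given the code matrices and the protocol's rules. Decoding is Gaussian elimination. Let $l_t$ count the packets of block $t$ whose copies are all lost, and put
\[
W_t=\max(W_{t-1},0)+l_t-3,\qquad W_0=-1.
\]
For the events of Appendix~\ref{app:code}, $\hat a_t=\perp$ exactly when $W_t\ge0$. Hence $K(a,\perp)$ follows from a forward recursion on $O(t)$ states along the decoded history. In case (E), \eqref{eq:QE} involves all $2^{bt}$ histories, and we make no claim of efficiency.

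\subsubsection{What the assumptions exclude}
Exactness uses the precise value of $p$ and the independence of the downlinks. Theorem~\ref{thm:free} also uses independent fading and interference on the voting waveforms, and its benchmark server sits behind the same quantizer. We have not optimized the constants or run experiments.

\section{Conclusion}
For dithered protocols, independent downlink noise of known rate can be cancelled exactly, at a cost per round that does not depend on the size of the network. In a large network and over polynomial horizons, the UEs can also take over the encoding, so that the AP needs no memory. This extends the server free principle of \cite{YCQ} from two algorithms with a perfect broadcast to all dithered protocols with an unreliable one. Correlated outages, unknown error rates, and server free emulation over unbounded horizons remain open.

\appendices
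\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
Let $L\ge12b$ and draw the matrices $G_i$ independently and uniformly. Fix $u_{1:j}$ with $u_1\ne0$. The block $c_i(u_{1:i})$ contains the term $G_{i-1}u_1$, and $G_{i-1}$ appears in no other term of the first $i$ blocks. These $j$ blocks are therefore independent and uniform. By Hoeffding's inequality, their total weight is below $Lj/4$ with probability at most $e^{-Lj/8}$. Since
\[
\sum_{j\ge1}2^{bj}e^{-Lj/8}\le\sum_{j\ge1}(2e^{-3/2})^j<1,
\]
some choice of matrices avoids all these events. By linearity and shift invariance, two histories of length $t$ that first differ in position $t-j+1$ then have encodings that differ in at least $Lj/4$ bits. All these bits lie in the last $j$ blocks.

\emph{Case (E).} Let $B_{t,j}$ be the event that, for some $u_{1:t}$ whose first nonzero symbol is in position $t-j+1$, at least half of the bits in the support of its encoding are flipped. Properties 1 and 3 follow. The Chernoff bound $\PP(\mathrm{Bin}(w,p)\ge w/2)\le\beta^w$, with $\beta=2\sqrt{p(1-p)}<1$, gives
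\[
\PP(B_{t,j})\le(2^b\beta^{L/4})^j.
\]
This is at most $\theta^j$ for some $L=O(b+\ln\Lambda)$.

\emph{Case (O).} Take $L=12b$, so that a block has $12$ packets. Let $B_{t,j}$ be the event that at least $3j$ of the last $12j$ packets lose all their $r$ copies. A best path agrees with every received packet. If it first differs from the truth in position $t-j+1$, its encoding differs in at least $3bj$ bits, hence in at least $3j$ packets. All of these must be lost, which proves property 3. Property 1 is clear. Finally, $\PP(B_{t,j})\le(2^{12}p^{3r})^j\le\theta^j$ for some $r=O(1+\ln\Lambda)$.

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
We prove by induction on $t$ that $Q_1,\dots,Q_t$ are probability kernels and that, for all $s\le t$, all $a$, and all $x_{1:s}$,
\begin{equation}\label{eq:H1}
\PP_a(x_{1:s})=\prod_{i=1}^sP_i(x_i\mid a_{1:i-1},x_{1:i-1}).
\end{equation}
We also prove that, for every realization of the downlink noise,
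\begin{multline}\label{eq:H2}
Q_s(x_s\mid\hat a_{s-1},x_{1:s-1})\\
\le2\Lambda\,P_s(x_s\mid a_{1:s-1},x_{1:s-1}).
\end{multline}
These claims hold for $t=1$. Assume them for $t$.

\emph{Step 1: the decoder stays reliable under conditioning.}
Fix $a$ and $x_{1:t}$ with $\PP_a(x_{1:t})>0$. Define the following functions of the noise:
\[
\rho_s=\frac{Q_s(x_s\mid\hat a_{s-1},x_{1:s-1})}{P_s(x_s\mid a_{1:s-1},x_{1:s-1})},\qquad M_s=\rho_1\cdots\rho_s.
\]
Then $0\le\rho_s\le2\Lambda$, and $M_s$ depends only on the noise in the first $s-1$ blocks. Given the noise, the probability of $x_{1:s}$ is $M_s$ times the right side of \eqref{eq:H1}. Therefore, with $\E$ taken under the unconditioned noise law,
\[
\E M_s=1,\qquad \PP_a(B_{t,j}\mid x_{1:t})=\E[M_t\mathbf 1_{B_{t,j}}].
\]
Now $M_t\le(2\Lambda)^{j-1}M_{t-j+1}$. The variable $M_{t-j+1}$ depends on the first $t-j$ blocks, so it is independent of $B_{t,j}$. Hence
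\[
\PP_a(B_{t,j}\mid x_{1:t})\le(2\Lambda)^{j-1}\theta^j=\theta\,8^{-(j-1)}.
\]
Summing over $j$ and using \eqref{eq:cover} gives
\begin{equation}\label{eq:diag}
1-K(a,a)\le\frac{8\theta}{7}\le\frac1{4\Lambda}.
\end{equation}
By our convention, this also holds when $\PP_a(x_{1:t})=0$.

\emph{Step 2: the correction is a probability kernel.}
Write $P=P_{t+1}$ and $Q=Q_{t+1}$, and suppress $x_{1:t}$.

In case (E), \eqref{eq:diag} gives $\|I-K\|_\infty\le1/(2\Lambda)\le1/2$. The Neumann series shows that $K$ is invertible and $\|K^{-1}-I\|_\infty\le1/\Lambda$. By Definition~\ref{def:dither},
\[
|Q(x\mid\hat a)-P(x\mid\hat a)|\le\frac1\Lambda\max_{a'}P(x\mid a')\le P(x\mid\hat a).
\]
Thus $0\le Q(x\mid\hat a)\le2P(x\mid\hat a)\le2\Lambda P(x\mid a)$ for all $a$ and $\hat a$. The rows of $K$ sum to one, so those of $K^{-1}$ and $Q$ do too.

In case (O), $K(a,\perp)\le1/(4\Lambda)\le P(0\mid a)$. So \eqref{eq:QO} is a probability distribution, and it is at most $\frac43P(\cdot\mid a)$. Also $Q(\cdot\mid\perp)=\delta_0\le\Lambda P(\cdot\mid a)$. These are the only two cases, because $\hat a_t\in\{a,\perp\}$.

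This proves \eqref{eq:H2} for $t+1$. Identity \eqref{eq:match} holds by construction. It says that $\PP_a(x_{t+1}\mid x_{1:t})=P(x_{t+1}\mid a)$, which proves \eqref{eq:H1} for $t+1$.

\emph{Step 3: closing the loop.}
Draw in advance the randomness of the uplink and the noise and coins of every UE. By causality, the network produces the transcript $(a,x)$ if and only if two conditions hold: the uplink driven by the fixed signals $x$ outputs $a$, and each UE $n$ fed the fixed sequence $a$ outputs $x_{n,1:T}$. These $N+1$ events are independent. If $\Gamma(a\mid x)$ is the probability of the first, the transcript has probability
\[
\Gamma(a\mid x)\prod_{n=1}^N\PP_a(x_{n,1:T}).
\]
The ideal network has the same factorization with the same $\Gamma$. Its remaining factors agree with ours by \eqref{eq:H1}. Nothing but causality and independence was used about the uplink. The downlink cost is given by Lemma~\ref{lem:code}.

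\section{Proof of Theorem~\ref{thm:free}}\label{app:free}
The echo takes $br_0=O(b\ln(b+1))$ vote slots in case (E) and $r_0=O(1)$ in case (O). Adding the block length from Lemma~\ref{lem:code} gives the frame size. The votes within a stage can be sent together, so a frame takes three round trips. The whole run has $O(N^{3k})$ voted bits, hence at most $N^{4k}$ for large $N$.

Consider an auxiliary network with the same randomness, in which the AP's outputs in the echo and encoding slots are replaced by the correct symbols of $a_t$ and $c_t(a_{1:t})$. Its data signals are generated by Algorithm~\ref{alg:exact}. By Theorem~\ref{thm:exact}, its transcript has the ideal law. The real network agrees with it until \eqref{eq:vote} first gives an incorrect bit in a slot that is used. It therefore suffices to bound the probability of this event for the votes cast in the auxiliary network.

\emph{Step 1: every vote has a large margin.}
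If $\tau\in\{\pm1\}$ is the correct bit, call $\tau\sum_nv_n$ the margin. Put $\kappa=(1-2p)/2$ in case (E) and $\kappa=(1-p)/2$ in case (O).

In an echo vote, the variables $\tau v_n$ depend only on the UEs' downlink noise in the data slot. They are independent, lie in $[-1,1]$, and have mean $2\kappa$. The margin is below $\kappa N$ with probability at most $e^{-\kappa^2N/2}$.

In an encoding vote of frame $t$, a UE votes correctly unless one of its events $B_{t-1,j}$ occurs or its echo estimate fails. This exception depends only on its own noise pattern and has probability at most $1/15+1/20<1/8$. By Hoeffding's inequality, at least $3N/4$ UEs vote correctly, except with probability $e^{-N/32}$. The margin is then at least $N/2\ge\kappa N$.

\emph{Step 2: a large margin survives the uplink.}
Condition on votes with margin at least $\kappa N$. A stable variable satisfies $\PP(|\xi|\ge x)\le C_\alpha x^{-\alpha}$. Together with Chebyshev's inequality, this shows that one waveform has the wrong sign with probability at most
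\[
\frac{4\sigma^2}{\kappa^2N}+C_\alpha\Big(\frac{\kappa N}{2}\Big)^{-\alpha}\le\frac14N^{-\alpha/3}
\]
for large $N$. The $m$ waveforms are conditionally independent. So \eqref{eq:vote} is wrong with probability at most
\[
2^m\big(\tfrac14N^{-\alpha/3}\big)^{m/2}=N^{-\alpha m/6}\le N^{-6k}.
\]

\emph{Step 3: all UEs decode at the end.}
In the auxiliary network, a UE outputs a wrong string only if $B_{T+J,j}$ occurs for some $j>J$. This has probability at most $16^{-J}$, and $N16^{-J}\le N^{-2k}$.

The total failure probability is thus at most
\[
N^{4k}\big(e^{-\kappa^2N/2}+e^{-N/32}+N^{-6k}\big)+N^{-2k},
\]
which is at most $N^{-k}$ for $N\ge N_0$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{Lower Bound}
\emph{Step 1: the protocol.}
UE $n$ holds a sign $X_{n,v}$ for each binary string $v$ of length less than $T$. In round $t$ it sends $X_{n,a_{1:t-1}}$. Let $\Delta=2\lfloor N^{1/8}\rfloor$ and
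\[
q(y)=\lfloor y/\Delta\rfloor\bmod2.
\]
Draw all signs independently and uniformly. The \emph{clean path} starts at the empty string and extends $v$ by the bit $q(\sum_nX_{n,v})$.

Let $S$ be a sum of $g$ independent uniform signs and let $M$ be even. Then
\begin{equation}\label{eq:residue}
\PP(S\equiv i\!\!\pmod M)\le2/M+g^{-1/2}\quad\text{for all }i.
\end{equation}
Indeed, the law of $S$ is unimodal on its lattice, with largest mass at most $g^{-1/2}$. An alternating sum of a nonnegative unimodal sequence is at most its largest term in absolute value. So the $M/2$ residue classes of the right parity have probabilities within $g^{-1/2}$ of one another.

We use \eqref{eq:residue} twice. With $M=\Delta$, it shows that each sum on the clean path is within $\sqrt\Delta$ of a multiple of $\Delta$ with probability $O(\Delta^{-1/2})$. Also $\PP(|\xi|\ge\sqrt\Delta)=O(\Delta^{-\alpha/2})$. Hence the ideal $a_{1:T}$ is the clean path with probability $1-o(1)$. A scheme as in (a) therefore finds the clean path with probability at least $2/3-o(1)$.

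With $M=2\Delta$ and $g\ge\sqrt N$, it gives, for every integer $z$ and bit $i$,
\begin{equation}\label{eq:spread}
\PP\big(q(z+S)=i\big)\le\frac12+\frac{\Delta}{2\sqrt g}\le\frac23.
\end{equation}

\emph{Step 2: reduction to a blackboard.}
We may assume that the scheme has at most $T\ln N$ slots. A UE can simulate bit errors of rate $p$ from erasures of rate $2p$. So we may also assume that the downlink erases, with a fixed probability $p_e\in(0,1)$.

Round every transmitted amplitude to a multiple of $N^{-2}$. This moves each filter output by at most $1/N$. Since $\xi$ has a bounded unimodal density, the output's conditional law changes by $O(1/N)$ in total variation. The success probability changes by $o(1)$.

Divide the slots into $w$ windows of length
\[
W=\lfloor\ln N/(4\ln(1/p_e))\rfloor,
\]
padding the last one. Then $w=O(T)$. A UE loses an entire window with probability at least $N^{-1/4}$. With probability $1-o(1)$, every window is lost by at least $N^{3/4}/2$ UEs. We can then choose disjoint groups $\mathcal G_1,\dots,\mathcal G_w$ of $\lceil\sqrt N\rceil$ UEs such that $\mathcal G_i$ hears nothing in window $i$. The remaining UEs, also at least $\sqrt N$ in number, form $\mathcal G_0$.

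The erasures, interference, and coins are independent of the data. Fix them so that these groups exist and the success probability is at least $0.6$.

Treat each group as a player. For each waveform, every player writes the sum of its amplitudes on a public blackboard, using $O(\ln N)$ bits. The blackboard determines the server's behavior and everything that each UE receives. Window $i$ takes two phases. First $\mathcal G_i$ writes all its sums for the window, which it can do because it hears nothing there. Then the other players write theirs, slot by slot. In one final phase, the group of UE~1 writes the output.

We obtain a deterministic protocol with $2w+1$ phases. Each phase has at most $C=\lceil\ln^6N\rceil$ bits and a prescribed player who is silent throughout it.

\emph{Step 3: round elimination.}
Let $\pi(\ell,H)$ be the largest probability with which a protocol of this kind, with $\ell$ phases, finds the clean path in a tree of depth $H$. The answer must be a function of the blackboard. By \eqref{eq:spread}, $\pi(0,H)\le(2/3)^H$. We claim that, for $j\le H$,
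\begin{equation}\label{eq:elim}
\pi(\ell,H)\le\pi(\ell-1,H-j)+\sqrt{C(2/3)^j}.
\end{equation}

Let $\Pi$ be what is written in the first phase. Let $U$ be all data in the top $j$ levels, and let $U'$ be the part of $U$ that is not held by the silent player. Let $V$ be the node of depth $j$ on the clean path. For each node $v$ of depth $j$, let $Z_v$ be all data in its subtree, and let $e_v$ be the relative entropy of the law of $Z_v$ given $(\Pi,U)$ from the uniform law.

The silent player's part of $U$ is independent of $(\Pi,U',(Z_v)_v)$. So $e_v$ is a function of $(\Pi,U')$, and \eqref{eq:spread} gives
\[
\PP(V=v\mid\Pi,U')\le(2/3)^j.
\]
The $Z_v$ are independent of each other and of $U'$. Therefore
\[
\sum_v\E e_v\le I\big((Z_v)_v;\Pi\mid U'\big)\le C\ln2,
\]
and hence $\E e_V\le(2/3)^jC\ln2$. By Pinsker's inequality, the law of $Z_V$ given $(\Pi,U)$ is on average within $\sqrt{C(2/3)^j}$ of uniform in total variation.

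Given $(\Pi,U)$, the players' data remain independent, because a blackboard transcript defines a product set. Now let the players hold a uniform instance of depth $H-j$. They sample $(\Pi,U)$ publicly and place the instance in the subtree of $V$. Each player privately samples the rest of its data from the appropriate conditional law, or arbitrarily if that law is undefined. They run the remaining $\ell-1$ phases and output the last $H-j$ bits of the answer. The success probability falls by at most the total variation distance above. Fixing the new randomness proves \eqref{eq:elim}.

Choose $j=O(\ln\ln N)$ so that $(2w+1)\sqrt{C(2/3)^j}\le0.1$. If $T\ge(2w+1)j+2$, iterating \eqref{eq:elim} bounds the success probability by $4/9+0.1<0.6$, a contradiction. Thus $w=\Omega(T/\ln\ln N)$. The scheme has at least $(w-1)W=\Omega(T\ln N/\ln\ln N)$ slots.

\subsection{Upper Bound}
Fix the protocol's coins, so that each signal is a function of the feedback history. Put $j=\lceil\log_2\ln N\rceil$, and suppose that all UEs know $a_{1:t}$. In $2^j-1\le2\ln N$ data slots, they send the signals prescribed for every continuation of $a_{1:t}$ of length less than $j$.

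These signals do not depend on feedback within the batch, so no correction is needed. The echo and encoding stages of Algorithm~\ref{alg:free}, with $\Lambda=1$ and $2k$ in place of $k$, deliver all the answers to all UEs in $O(\ln N)$ slots. By Steps 1--3 of Appendix~\ref{app:free}, which do not use the dither, they fail with probability at most $N^{-2k}$.

The UEs then follow the answers from the root. Since the uplink is memoryless, this yields the next $j$ messages with their ideal conditional law. A union bound over the $\lceil T/j\rceil\le N^k$ batches completes the proof.

\end{document}
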